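# On the Approximability of Bayes-Optimal Experimentation with Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian optimization, ranking and selection, and linear bandits, the optimal policy solves a dynamic program over posterior distributions. For correlated Gaussian priors, no efficient policy has been known to approximate it well on every instance. We give such a policy, and it is myopic: it performs the experiment that most reduces, per unit cost, the expected regret of a Thompson sample. For every Gaussian prior, its sampling cost plus simple regret is within a factor $O((1+\rho)L^2)$ of the Bayes optimum, and its cumulative regret is within a factor $O((1+\rho)L^3)$. Here $\rho$ is the largest signal-to-noise ratio of a single observation, and $L$ is logarithmic in the number of alternatives and the inverse accuracy. Neither factor depends otherwise on the dimension or the kernel. Under a standard complexity assumption, the dependence on $\rho$ cannot be made polylogarithmic. The proof couples an arbitrary adaptive policy with a fresh draw from the prior, and uses the fact that near-maximizers of a Gaussian process lie close together.

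## 1 Introduction

Sequential design of experiments [4] asks what to measure next, when to stop, and what to decide. In many applications the prior is Gaussian and correlates the alternatives. The best policy is then out of computational reach beyond a few dimensions, so practice relies on myopic acquisition functions. Frazier [7] lists the lack of finite-time bounds relating such rules to the multi-step optimal policy among the open problems of Bayesian optimization. This paper gives an acquisition function that has such a bound on every instance. We begin with the model and then review earlier work.

### 1.1 Sequential Design with Gaussian Priors

An unknown parameter $\theta\sim N(0,\mathrm{Id})$ in $\mathbb R^d$ determines the values of $n\ge2$ *alternatives*,
$$f_i(\theta)=b_i+\langle z_i,\theta\rangle .$$
Let $h(\theta)=\max_i f_i(\theta)$, and let $i^*(\theta)$ be the smallest maximizing index. There are $m$ *experiments*, each of which may be repeated. Experiment $a$ returns $\langle v_a,\theta\rangle$ plus fresh standard normal noise. All $b_i,z_i,v_a$ are known. Define
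$$\sigma=\max_{i,j}\|z_i-z_j\|,\qquad \rho=\max_a\|v_a\|^2 .$$
We assume $\sigma>0$, since otherwise the best alternative is known in advance.

Every Gaussian vector can be written as $(f_i(\theta))_{i\le n}$. Evaluating $f_a$ with noise variance $\eta_a^2$ is the experiment $v_a=z_a/\eta_a$. The model therefore contains Gaussian process optimization on a finite domain, with any mean and kernel.

A *policy* chooses experiments adaptively, possibly at random. If it ends by selecting an alternative $J$, its *simple regret* is $r(\pi)=\mathbb E[h(\theta)-f_J(\theta)]$. We consider three objectives.

- **Fixed budget.** Let $r_T^*$ be the infimum of $r(\pi)$ over policies that perform at most $T$ experiments.
- **Costly experiments.** Experiment $a$ costs $c_a>0$, and $C(\pi)$ is the expected total cost. The optimal Bayes risk is $\mathrm{OPT}=\inf_\pi\{C(\pi)+r(\pi)\}$. We write $c_{\min}=\min_a c_a$.
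- **Bandit.** Here $m=n$. Playing arm $a$ earns $f_a(\theta)$ and reveals the outcome of experiment $a$. The Bayes regret $\mathrm{BR}_T(\pi)$ is the expected sum of $h(\theta)-f_{a_t}(\theta)$ over $T$ rounds, and $\mathrm{BR}_T^*$ is its infimum. Ordinary bandit feedback has $v_a$ proportional to $z_a$, but we do not require this.

In each case the benchmark is the best fully adaptive policy for the given prior, with unlimited computation.

### 1.2 Related Work

For *independent* alternatives, index rules solve the discounted bandit [11] and Pandora's box [27] exactly, and budgeted learning has constant-factor approximations in expected reward [15]. For *correlated* normal priors, the knowledge gradient is optimal for a single measurement, is consistent, and has an additive suboptimality bound [9]. It can also overlook useful measurements, because the value of information is not concave [8]. Other rules for the correlated problem with costs adapt indices from simpler problems [5, 28], without an approximation ratio.

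A second line of work bounds regret by the dimension or the information gain [22, 23, 25, 29]. Such bounds can be tight over a class of priors while being far above the optimum for a given prior. Comparisons with the Bayes optimum are available in limits, such as long horizons [17] or high dimension [24]. It is also known that optimistic and posterior-sampling rules fail to use informative but unattractive actions [18, 23].

Instance-wise guarantees do exist for identification among finitely many hypotheses [3, 10, 14]. Their running times are polynomial, and their ratios polylogarithmic, in the number of hypotheses. Discretizing a Gaussian prior makes that number exponential in $d$.

Our analysis uses several earlier ideas. Shrinking the expected discrepancy between two posterior draws is the principle of diameter-based active learning [26]. Perturbing a Gaussian process to study its near-maximizers is standard in the theory of multiple peaks [2, 6]. The recursion in our fixed-budget proof is the usual one for greedy algorithms [13, 20]. Cutting a run at the hitting times of geometrically spaced levels, and bounding the pieces by optional stopping, appears in Liu and Li's analysis of Thompson sampling [19]. The main new ingredient is Proposition 3, which bounds the progress of every adaptive policy by one-step quantities.

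## 2 Main Results

Let $P=N(\mu,\Sigma)$ be the current posterior. Thompson's rule selects $i^*(\theta')$ for an independent draw $\theta'\sim P$. Its expected regret is
$$R(P)=\mathbb E_{\theta,\theta'\sim P}\big[h(\theta)-f_{i^*(\theta')}(\theta)\big].$$
Lemma 2 will show that experiment $a$ lowers $R$, in expectation, by exactly
$$\alpha_a(P)=\frac{\mathbb E_{\theta\sim P}\big[\langle z_{i^*(\theta)},\Sigma v_a\rangle\,\langle v_a,\theta-\mu\rangle\big]}{1+v_a^\top\Sigma v_a}. \tag{1}$$
For a Gaussian process with posterior kernel $k$, this is $\operatorname{Cov}(k(i^*,a),f_a)/(k(a,a)+\eta_a^2)$. We also write $\Delta_i(P)=\mathbb E_P[h(\theta)]-f_i(\mu)$, which is positive because $\sigma>0$.

By analogy with the knowledge gradient, we call the following policy the *Thompson gradient* (TG). Give experiment $a$ a price $c_a(P)$, equal to $1$ with a fixed budget, to $c_a$ with costly experiments, and to $\Delta_a(P)/T$ in the bandit problem.

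> **TG.** Perform an experiment attaining $\iota(P)=\max_a\alpha_a(P)/c_a(P)$, update $P$, and repeat. With a fixed budget, stop when it is spent. In the other two problems, stop as soon as $\iota(P)\le1$. Then select an alternative with the largest posterior mean. In the bandit problem, play it in all remaining rounds.

The policy has no tuning parameter. In the next three theorems, $\varepsilon\in(0,n\sigma]$ is arbitrary and
$$L=\ln(10n^2\sigma/\varepsilon).$$

**Theorem 1 (Fixed budget).** *For every $T\ge1$, the simple regret of TG after any $t\ge68(1+\rho)L^2T$ experiments is at most $68L\,r_T^*+\varepsilon$.*

**Theorem 2 (Costly experiments).** *For every policy $\pi$,*
$$C(\mathrm{TG})+r(\mathrm{TG})\le 272(1+\rho)L^2\,C(\pi)+204L\,r(\pi)+\varepsilon .$$

**Theorem 3 (Bandit).** *For every $T\ge1$, with a universal implied constant,*
$$\mathrm{BR}_T(\mathrm{TG})\le O\big((1+\rho)L^3\big)\,\mathrm{BR}_T^*+2\varepsilon T .$$

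*Remark 1.* Since $\varepsilon$ occurs only in the analysis, the bounds can be made purely multiplicative. Taking $\varepsilon=\mathrm{OPT}$ and $\varepsilon=\mathrm{BR}_T^*/T$, both of which lie in $(0,n\sigma]$, gives the ratios
$$O\Big((1+\rho)\ln^2\frac{10n^2\sigma}{\mathrm{OPT}}\Big)\qquad\text{and}\qquad O\Big((1+\rho)\ln^3\frac{10n^2\sigma T}{\mathrm{BR}_T^*}\Big).$$
Unless stopping at once is optimal, $\mathrm{OPT}\ge c_{\min}$.

The expectations used by TG can be replaced by averages over posterior draws. Each draw requires one maximization over the alternatives, as in Thompson sampling. We count arithmetic operations and normal draws at unit cost.

**Proposition 1.** *Given $\varepsilon$, a Monte Carlo version of TG satisfies Theorems 1–3 with the risk and regret bounds doubled. Its $t$-th step takes time polynomial in $n,m,d,t,\rho$ and $\sigma/\varepsilon$, together with $\sigma/c_{\min}$ in Theorem 2 and $T$ in Theorem 3.*

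The proof is in the appendix. Our last theorem shows that nearly noiseless observations make the problem computationally harder.

**Theorem 4.** *Consider costly experiments with unit costs, and let $\Gamma=n+m+d+\rho+\sigma$. Fix $\kappa\in(0,1)$. Unless NP has randomized quasi-polynomial-time algorithms, no policy has Bayes risk at most $2^{\log^{1-\kappa}\Gamma}\cdot\mathrm{OPT}$ on all instances while taking time polynomial in $\Gamma$, $t$ and the input length at step $t$.*

Here a policy is a randomized Turing machine that can query the binary digits of its observations.

### 2.1 Comparison to Previous Results

To our knowledge, Theorems 1–3 are the first polylogarithmic approximation guarantees against the Bayes-optimal policy for general correlated Gaussian priors, even when $\rho\le1$. They approximate regret, so they remain informative when the optimal policy earns nearly the value of the best alternative. A constant-factor guarantee on reward does not have this property.

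For a finite class $\mathcal H$ with separation $s$ and error probability $p$, Gan, Jia and Li [10] obtain the ratio $O(s^{-1}\log(|\mathcal H|/p)\log|\mathcal H|)$ for identification. Our prior has no separation and no finite support. Only the number of alternatives enters the logarithm.

Thompson sampling itself has no comparable guarantee. The next statement is a Gaussian-prior version of the examples in [18, 23].

**Proposition 2.** *For all large $T$ there is a three-armed Gaussian bandit with $\rho=\sigma=1$ on which Thompson sampling has Bayes regret $\Omega(\sqrt T)$, while $\mathrm{BR}_T^*=O(T^{1/4}\sqrt{\log T})$.*

By Theorem 3, TG has regret $\widetilde O(T^{1/4})$ on this instance.

## 3 Preliminaries

Fix $P=N(\mu,\Sigma)$ with $0\prec\Sigma\preceq\mathrm{Id}$. Every posterior has this form. We use the standard conjugate update. Suppose a policy is run with $\theta\sim P$ and stops almost surely, having performed experiment $a$ a total of $N_a$ times. Given its history, including its random choices, $\theta$ is Gaussian with covariance
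$$\Sigma'=\Big(\Sigma^{-1}+\sum_aN_av_av_a^\top\Big)^{-1}. \tag{2}$$

In this section $\theta\sim P$, $\xi=\theta-\mu$, $I=i^*(\theta)$ and $R=R(P)$. We also set
$$\beta=\sqrt{2L},\qquad \delta=\varepsilon/10=n^2\sigma e^{-L},\qquad D(i,j)=\|\Sigma^{1/2}(z_i-z_j)\|.$$
Note that $L\ge\ln20$, that $v_a^\top\Sigma v_a\le\rho$, and that $D$ is a pseudometric bounded by $\sigma$.

**Lemma 1.**

(a) *We have $R=\mathbb E\langle z_I,\xi\rangle$ and $\min_i\Delta_i(P)\le R\le n\sigma$.*

(b) *The matrix $H=\mathbb E[z_I\xi^\top]\Sigma^{-1}$ is symmetric and positive semidefinite, and*
$$(1+v_a^\top\Sigma v_a)\,\alpha_a(P)=v_a^\top\Sigma H\Sigma v_a\ge0 .$$

*Proof.* (a) By independence, $\mathbb Ef_{i^*(\theta')}(\theta)=\mathbb Ef_I(\mu)$. Hence
$$R=\mathbb E\Delta_I(P)=\mathbb E[f_I(\theta)-f_I(\mu)]=\mathbb E\langle z_I,\xi\rangle .$$
The first equality gives the lower bound. For the upper bound, $R=\mathbb E\langle z_I-z_1,\xi\rangle\le\sum_i\mathbb E|\langle z_i-z_1,\xi\rangle|\le n\sigma$.

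(b) The function $F(u)=\mathbb Eh(u+\xi)$ is convex and smooth, with $\nabla F(u)=\mathbb Ez_{i^*(u+\xi)}$. Write this gradient as an integral against the density of $N(u,\Sigma)$ and differentiate the density. This gives $\nabla^2F(\mu)=H$, so $H$ is symmetric and positive semidefinite. The identity is (1) with $\mathbb E[z_I\xi^\top]=H\Sigma$ substituted. ∎

Let $P_t$ be the posterior after $t$ experiments, and let $a_t$ be the next experiment. Sums over $t$ include only experiments that are performed.

**Lemma 2 (Martingale Property).** *Under any policy, $R(P_t)+\sum_{s<t}\alpha_{a_s}(P_s)$ is a martingale. Consequently, for every stopping time $\tau$,*
$$\mathbb E\sum_{t\ge\tau}\alpha_{a_t}(P_t)\le\mathbb E\big[R(P_\tau);\,\tau<\infty\big].$$

*Proof.* Suppose experiment $a$ is performed at $P$ and returns $Y$. The new posterior $P'$ has mean
$$\mu'=\mu+\frac{\Sigma v_a\,(Y-\langle v_a,\mu\rangle)}{1+v_a^\top\Sigma v_a}.$$
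Lemma 1(a), applied to $P'$, gives $R(P')=\mathbb E[\langle z_I,\theta-\mu'\rangle\mid Y]$. The noise in $Y$ is centered and independent of $\theta$, so
$$\mathbb ER(P')=R-\mathbb E\langle z_I,\mu'-\mu\rangle=R-\alpha_a(P).$$
For the second claim, sum this identity from time $u$ onward on the event $\{\tau=u\}$. Then use $R\ge0$, $\alpha_a\ge0$ and monotone convergence. ∎

**Lemma 3.** *For random indices $J,J'$ with any dependence on $\xi$,*
$$\mathbb E\langle z_J-z_{J'},\xi\rangle\le\beta\,\mathbb ED(J,J')+\delta .$$

*Proof.* Pointwise,
$$\langle z_J-z_{J'},\xi\rangle\le\beta D(J,J')+\sum_{i,j}\big(\langle z_i-z_j,\xi\rangle-\beta D(i,j)\big)_+ .$$
With $Z$ standard normal, each of the $n^2$ summands has mean $D(i,j)\,\mathbb E(Z-\beta)_+\le\sigma e^{-L}$. ∎

The next lemma says that an alternative with small regret is close to the maximizer in the distance $D$, however it was chosen.

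**Lemma 4 (Stability).** *Let $J$ be a random index with any dependence on $\theta$, and let $r=\mathbb E[h(\theta)-f_J(\theta)]$. Then*

(a) $\beta\,\mathbb ED(I,J)\le34Lr+\tfrac14R+\tfrac18\delta$;

(b) $\mathbb E\Delta_J(P)\le35Lr+\tfrac54R+\tfrac98\delta$.

*Proof.* Let $\bar D=\mathbb ED(I,J)$. Lemmas 1(a) and 3 give
$$\mathbb E\langle z_J,\xi\rangle\le R+\beta\bar D+\delta . \tag{3}$$
Let $\xi'$ be a copy of $\xi$ independent of $(\theta,J)$. Put $s=1/(12\beta)$ and $u=1-\sqrt{1-s^2}\le s^2$. Then $\tilde\theta=\theta-u\xi+s\xi'$ again has law $P$. Moreover,
$$2h(\tilde\theta)\ge f_I(\tilde\theta)+f_J(\tilde\theta)+|f_I(\tilde\theta)-f_J(\tilde\theta)| .$$
The first two terms on the right have means $\mathbb Eh(\theta)-uR$ and $\mathbb Eh(\theta)-r-u\,\mathbb E\langle z_J,\xi\rangle$. Given $(\theta,J)$, the difference in the third term is Gaussian with standard deviation $sD(I,J)$. Its mean absolute value is therefore at least $sD(I,J)\,\mathbb E|Z|\ge0.797\,sD(I,J)$.

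Taking expectations, and using $\mathbb Eh(\tilde\theta)=\mathbb Eh(\theta)$ and (3), we obtain
$$0.797\,s\bar D\le r+s^2(2R+\beta\bar D+\delta).$$
Multiplying by $12\beta^2=24L$ and rearranging gives $0.713\,\beta\bar D\le24Lr+R/6+\delta/12$, which implies (a). Part (b) follows from $\mathbb E\Delta_J(P)=r+\mathbb E\langle z_J,\xi\rangle$, inequality (3) and part (a). ∎

## 4 Upper Bounds

All three upper bounds rest on one inequality. If some adaptive policy reaches a regret much smaller than $R$, then the experiments it uses must already have substantial one-step gains at the current posterior.

**Proposition 3.** *Run any policy with $\theta\sim P$. Suppose that it performs experiment $a$ an expected $x_a<\infty$ times and has simple regret $r$. Then*
$$R(P)\le68L\Big(r+(1+\rho)\sum_ax_a\,\alpha_a(P)\Big)+\tfrac52\delta .$$

*Proof.* We construct a second selection that is independent of the policy, yet has small regret if the gains are small. Stability then forces the two selections to be close, which is possible only if $R$ is small.

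**Step One: resampling what the policy has learned.** Let $\mathcal F$ be the complete history, including the selection $J$. Given $\mathcal F$, we have $\theta\sim N(\mu',\Sigma')$ with $\Sigma'$ as in (2). Draw $\zeta\sim N(0,\Sigma-\Sigma')$, conditionally independent of $\theta$ given $\mathcal F$, and set
$$\theta'=\mu+\zeta+(\theta-\mu'),\qquad I'=i^*(\theta').$$
The conditional law of $\theta'$ given $\mathcal F$ is $P$. Thus $\theta'$ has law $P$ and is independent of $\mathcal F$.

**Step Two: the regret of $I'$.** Let $r'=\mathbb E[h(\theta)-f_{I'}(\theta)]$. Since $\mathbb Eh(\theta)=\mathbb Eh(\theta')=\mathbb Ef_{I'}(\theta')$,
$$r'=\mathbb E\langle z_{I'},\theta'-\theta\rangle=\mathbb E\langle z_{I'},\zeta\rangle-\mathbb E\langle z_{I'},\mu'-\mu\rangle .$$
The last term vanishes, because $I'$ is independent of $\mathcal F$ and $\mathbb E\mu'=\mu$. Gaussian conditioning gives
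$$\mathbb E[\zeta\mid\mathcal F,\theta']=(\Sigma-\Sigma')\Sigma^{-1}(\theta'-\mu).$$
Using independence again and the definition of $H$, we get $r'=\mathbb E\operatorname{tr}\big((\Sigma-\Sigma')H\big)$.

For every $M\succeq0$ we have $\mathrm{Id}-(\mathrm{Id}+M)^{-1}\preceq M$. With $M=\sum_aN_a\Sigma^{1/2}v_av_a^\top\Sigma^{1/2}$, this yields
$$\Sigma-\Sigma'\preceq\sum_aN_a\,\Sigma v_av_a^\top\Sigma .$$
Since $H\succeq0$, Lemma 1(b) gives
$$r'\le\sum_ax_a\,v_a^\top\Sigma H\Sigma v_a\le(1+\rho)\sum_ax_a\,\alpha_a(P). \tag{4}$$

**Step Three: comparing the two selections.** The index $J$ is independent of $\theta'$, so $\mathbb E\langle z_J,\theta'-\mu\rangle=0$. Lemmas 1(a) and 3, applied to $\theta'$, give
$$R=\mathbb E\langle z_{I'}-z_J,\theta'-\mu\rangle\le\beta\,\mathbb ED(I',J)+\delta .$$
Now use $D(I',J)\le D(I,I')+D(I,J)$, and apply Lemma 4(a) to both $I'$ and $J$:
$$R\le34L(r+r')+\tfrac12R+\tfrac54\delta .$$
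Rearranging and substituting (4) completes the proof. ∎

We apply Proposition 3 at the posteriors that TG visits. For a fixed competitor $\pi$, let $r_P$, $C_P$ and $V_P$ denote its simple regret, cost and $T$-round regret when it is run afresh with $\theta\sim P$. Each is the $P$-average of a fixed nonnegative function of $\theta$. By the tower property, every stopping time $\tau$ of TG therefore satisfies
$$\mathbb E[r_{P_\tau};\tau<\infty]\le r(\pi),\qquad \mathbb E[C_{P_\tau};\tau<\infty]\le C(\pi),\qquad \mathbb E[V_{P_\tau};\tau<\infty]\le\mathrm{BR}_T(\pi). \tag{5}$$

*Proof (of Theorem 1).* Let $\pi$ perform at most $T$ experiments. Put
$$u_t=\mathbb ER(P_t),\qquad M=68(1+\rho)LT,\qquad B=68L\,r(\pi)+\tfrac52\delta .$$
By Lemma 2, $u_t-u_{t+1}=\mathbb E\max_a\alpha_a(P_t)$. Proposition 3 and (5) then give $u_t\le B+M(u_t-u_{t+1})$, that is,
$$u_{t+1}-B\le(1-1/M)(u_t-B). \tag{6}$$
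For $t\ge ML$ it follows that $u_t\le B+e^{-L}n\sigma\le68L\,r(\pi)+\varepsilon$. The simple regret of TG is at most $u_t$ by Lemma 1(a). Take the infimum over $\pi$. ∎

For the other two objectives we must also control when TG stops. For $\lambda\ge1$, define the hitting time
$$\tau_\lambda=\inf\{t\ge0:\iota(P_t)\le\lambda\}.$$
TG experiments until time $\tau_1$. In the bandit problem, the analysis lets this process continue past the horizon. Define
$$\Phi=\mathbb E\sum_{t<\tau_1}c_{a_t}(P_t)+\mathbb E[R(P_{\tau_1});\tau_1<\infty].$$

**Proposition 4.** *Suppose that $A,B\ge0$ satisfy $\mathbb E[R(P_{\tau_\lambda});\tau_\lambda<\infty]\le\lambda A+B$ for all $\lambda\ge1$. Then $\Phi\le4LA+3B+\delta$.*

*Proof.* Let $K=\lceil L/\ln2\rceil$, and note that $\tau_{2^K}\le\dots\le\tau_2\le\tau_1$. Before time $\tau_\lambda$, every chosen experiment has price less than $\alpha_{a_t}(P_t)/\lambda$.

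By Lemma 2, the expected price paid before $\tau_{2^K}$ is at most $2^{-K}n\sigma\le\delta$. For $0\le j<K$, the same lemma bounds the expected price paid during $\tau_{2^{j+1}}\le t<\tau_{2^j}$ by
$$2^{-j}\,\mathbb E[R(P_{\tau_{2^{j+1}}});\tau_{2^{j+1}}<\infty]\le2A+2^{-j}B .$$
The last term of $\Phi$ is at most $A+B$. Summing gives $\Phi\le(2K+1)A+3B+\delta$. Finally, $2K+1\le4L$ because $L\ge\ln20$. ∎

*Proof (of Theorem 2).* We may assume $C(\pi)<\infty$. At $P=P_{\tau_\lambda}$, every experiment has $\alpha_a(P)\le\lambda c_a$. Proposition 3 gives
$$R(P)\le68L\big(r_P+(1+\rho)\lambda C_P\big)+\tfrac52\delta .$$
By (5), Proposition 4 applies with
$$A=68(1+\rho)L\,C(\pi),\qquad B=68L\,r(\pi)+\tfrac52\delta .$$
It bounds $\Phi$ by the right-hand side of the theorem. In particular the expected cost is finite, so TG stops almost surely. By Lemma 1(a), its Bayes risk is at most $\Phi$. ∎

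The bandit problem has one further difficulty. The competitor may play arms that look expensive at $P$ after learning that they are cheap. Lemma 4(b) limits this advantage.

*Proof (of Theorem 3).* Fix a competitor $\pi$ and a posterior $P$ with $\iota(P)\le\lambda$, where $\lambda\ge1$. Write $R=R(P)$ and $V=V_P$. We claim that
$$R\le32640(1+\rho)\lambda L^2\,V/T+5\delta . \tag{7}$$
We may assume $R>5\delta$. Let
$$k=\min\big\{T,\ \lfloor136LV/R\rfloor+1\big\}.$$
Form a selection policy as follows. Run $\pi$ for $k-1$ rounds, and let it name its $k$-th arm without playing it. Then select the arm of a uniformly random round among these $k$. Per-round regrets are nonnegative, so this policy has simple regret
$$r\le\frac Vk\le\frac VT+\frac{R}{136L}.$$
Let $x_a$ be its expected counts. Apply Lemma 4(b) to each of the $k-1$ arms played. Since $\frac54R+\frac98\delta\le\frac32R$,
$$\sum_ax_a\Delta_a(P)\le35LV+\tfrac32(k-1)R\le239LV .$$
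Also $\alpha_a(P)\le\lambda\Delta_a(P)/T$ for every $a$. Proposition 3 now gives
$$R\le68L\,\frac VT+\frac R2+68\cdot239\,(1+\rho)\lambda L^2\,\frac VT+\tfrac52\delta ,$$
which implies (7).

By (5) and (7), Proposition 4 applies with $A=32640(1+\rho)L^2\,\mathrm{BR}_T(\pi)/T$ and $B=5\delta$. Hence $\Phi\le4LA+2\varepsilon$.

An exploratory round of TG has conditional expected regret $Tc_{a_t}(P_t)$. Given the history at $\tau_1$, each of the at most $T$ remaining rounds has expected regret at most $R(P_{\tau_1})$. Counting exploration past the horizon adds only nonnegative terms. Therefore $\mathrm{BR}_T(\mathrm{TG})\le T\Phi$, and the theorem follows by taking the infimum over $\pi$. ∎

*Remark 2.* Theorem 3 also holds for infinite-horizon regret with discount factor $1-1/T$. The discounted regret of TG is at most $T\Phi$, and that of any $\pi$ is at least $\mathrm{BR}_T(\pi)/e$.

## 5 Lower Bounds

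We prove Theorem 4 by a reduction from minimum label cover. An instance consists of a bipartite graph with $k$ vertices and edge set $E$, labels $1,\dots,q$, and a map $g_e$ from labels to labels for each edge. A *cover* is a set $S$ of vertex–label pairs that contains, for every edge $e=(u,w)$, both $(u,b)$ and $(w,g_e(b))$ for some label $b$. Let $N=kq+|E|(q+1)$.

We use the following consequence of the parallel repetition theorem [1, 16, 21].

**Fact.** *For every $\kappa'\in(0,1)$, SAT reduces in quasi-polynomial time to label cover as follows. Satisfiable formulas yield instances having a cover with exactly one label per vertex. Unsatisfiable formulas yield instances in which every cover has more than $k\,2^{\log^{1-\kappa'}N}$ elements.*

The vectors in the next proof follow the construction of Arora, Babai, Stern and Sweedyk [1].

*Proof (of Theorem 4).* Take $\kappa'=\kappa/2$, and assume that $N$ is large.

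**Step One: the experiments.** Use one coordinate $(e,b)$ for each edge $e$ and each $b\in\{0,\dots,q\}$, so that $d\le N$. Define zero–one vectors as follows.

- For a right vertex $w$, the vector $y_{w,b}$ indicates the coordinates $(e,b)$ with $e$ incident to $w$.
- For a left vertex $u$, the vector $y_{u,b}$ indicates the coordinates $(e,b')$ with $e$ incident to $u$ and $b'\ne g_e(b)$.

The vectors of a cover with one label per vertex sum to the all-ones vector $\mathbf 1$.

Suppose instead that $S$ fails to cover an edge $e=(u,w)$. Let $Q=\{g_e(b):(u,b)\in S\}$. Define $\chi$ to equal $1$ at $(e,b)$ for $b\in Q$, to equal $1-|Q|$ at $(e,0)$, and to vanish elsewhere. Then $\chi$ is orthogonal to every vector indexed by $S$, while $\langle\chi,\mathbf 1\rangle=1$ and $\|\chi\|\le q$. Thus $\mathbf 1$ has distance at least $1/N$ from the span of those vectors.

The experiments are the vectors $N^8y$, one for each vertex–label pair, each at unit cost.

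**Step Two: the alternatives.** Let $W=2N\langle\mathbf 1,\theta\rangle$, whose variance is at most $4N^3$. The alternatives are the integers $j$ with $|j|\le U=20N^3$, and
$$f_j=N^2(2jW-j^2)=N^2\big(W^2-(W-j)^2\big).$$
Then $\Gamma=N^{O(1)}$, and
$$\mathbb E\min_j(W-j)^2\le\tfrac14+\mathbb EW^4/U^2\le\tfrac12 .$$
Let $S$ be the set of experiments that a policy performs. By (2), its posterior covariance dominates the projection onto the orthogonal complement of their span. If $S$ is not a cover, the posterior variance of $W$ is therefore at least $4$. Every policy thus satisfies
$$r(\pi)\ge N^2\big(4\,\mathbb P(S\text{ is not a cover})-\tfrac12\big). \tag{8}$$

In the satisfiable case, perform the $k$ experiments of the small cover. Let $\hat W$ be $2N^{-7}$ times the sum of their outcomes, so that $\mathbb E|\hat W-W|\le2N^{-6}$. Selecting the best alternative for $\hat W$ has regret at most $4N^2U\,\mathbb E|\hat W-W|\le1$. Hence $\mathrm{OPT}\le2k$.

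**Step Three: the reduction.** Suppose that a policy has ratio $\gamma=2^{\log^{1-\kappa}\Gamma}$. For large $N$,
$$8\gamma\le2^{\log^{1-\kappa'}N}\le N .$$
In the satisfiable case its risk is at most $2\gamma k\le N^2/4$. By (8), $S$ fails to be a cover with probability at most $3/16$. By Markov's inequality, the policy performs more than $8\gamma k$ experiments with probability at most $1/4$.

Simulate the policy for at most $8\gamma k$ experiments, and accept if they form a cover. Polynomial precision reproduces the digits that it reads, up to negligible total variation error. A satisfiable formula is accepted with probability at least $1/2$, and an unsatisfiable formula is never accepted. The whole procedure takes quasi-polynomial time. ∎

*Proof (of Proposition 2).* Let $d=1$ and $M=2\sqrt{\ln T}$. Take
$$f_1=0,\qquad f_2=\theta/\sqrt T,\qquad f_3=\theta-M,$$
with $v_a=z_a$. In any round, Thompson sampling plays arm 3 with unconditional probability $\mathbb P(i^*(\theta)=3)\le\mathbb P(\theta\ge M)\le T^{-2}$. Until it does so, the posterior variance lies in $[1/2,1]$. The posterior mean has second moment at most $1$, so it lies in $[-2,2]$ with probability at least $3/4$.

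Both conditions hold in a given round with probability at least $3/4-1/T$. When they do, $\theta_+$ and $\theta_-$ have posterior means bounded below by a positive constant. Arms 1 and 2 then have expected regret $\Omega(T^{-1/2})$, and arm 3 has expected regret at least $M-2$. Summing over rounds gives $\Omega(\sqrt T)$.

For the upper bound, play arm 3 for $k=\lceil T^{1/4}\rceil$ rounds and then commit to the largest posterior mean. Since $h(\theta)\le\theta_+$, each initial round has expected regret at most $M+1$. The posterior mean $\mu_k$ satisfies $\mathbb E[\mu_k\mid\theta]=k\theta/(k+1)$. Lemma 1(a) therefore gives
$$\mathbb ER(P_k)=\frac{\mathbb E[z_{i^*(\theta)}\theta]}{k+1}\le\frac{T^{-1/2}+\mathbb E[\theta;\theta\ge M]}{k+1}\le\frac{2}{(k+1)\sqrt T}.$$
The total regret is at most $k(M+1)+2\sqrt T/(k+1)=O(T^{1/4}\sqrt{\log T})$. ∎

## 6 Conclusions

When single observations have bounded signal-to-noise ratio, the Bayes-optimal policy for any Gaussian prior can be approximated within polylogarithmic factors by a one-step rule. The rule measures progress by the regret of a Thompson sample, and it serves for fixed budgets, costly experiments and cumulative regret. For costly experiments, no efficient policy has such a guarantee without a bound on the signal-to-noise ratio, unless NP has randomized quasi-polynomial-time algorithms.

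Three questions remain. We have not shown that the logarithmic factors are necessary, and a constant ratio may be possible for bounded $\rho$. There is also a gap between the linear dependence on $\rho$ in Theorem 2 and the subpolynomial lower bound of Theorem 4. Finally, the coupling in Proposition 3 uses Gaussian conjugacy, and we do not know whether a similar inequality holds for log-concave priors.

## Appendix: Proof of Proposition 1

**The estimates.** At a posterior $P$, draw $M$ independent samples $\theta\sim P$. Let $\hat\alpha_a$ be the sample average of
$$\frac{\langle z_{i^*(\theta)}-z_1,\Sigma v_a\rangle\,\langle v_a,\theta-\mu\rangle}{1+v_a^\top\Sigma v_a}.$$
This variable has mean $\alpha_a(P)$. With $s=v_a^\top\Sigma v_a$, Cauchy–Schwarz bounds its second moment by $\sigma^2s^2/(1+s)^2\le\sigma^2$.

Prices need estimating only in the bandit problem. There, let $T\hat c_a$ be $\sigma/\sqrt M$ plus the sample average of $h(\theta)-f_a(\theta)$, so that $\hat c_a>0$. The function $h-f_a$ is $\sigma$-Lipschitz and $\Sigma\preceq\mathrm{Id}$, so its variance is at most $\sigma^2$ by the Gaussian Poincaré inequality [12]. In the other problems, $\hat c_a$ is the known price.

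Run TG with $\hat\alpha_a$ and $\hat c_a$. Its error at step $t$ is
$$e_t=\max_a\big(|\hat\alpha_a-\alpha_a(P_t)|+|\hat c_a-c_a(P_t)|\big),$$
whose conditional mean given the past is at most $3m\sigma/\sqrt M$. For a tolerance $\omega>0$, take $M=\lceil(6m\sigma(t+1)^2/\omega)^2\rceil$ at step $t$. The conditional mean of $e_t$ is then at most $\omega/(2(t+1)^2)$, and these bounds sum to at most $\omega$. The draws are internal randomization of the policy, so Lemma 2 and (5) remain valid.

**Theorem 1.** The chosen experiment has gain at least $\max_a\alpha_a(P_t)-2e_t$. This adds $2\mathbb Ee_t$ to the right side of (6), and at most $2\omega$ to the final bound. Take $\omega=\varepsilon/2$.

**Theorems 2 and 3.** Define $\tau_\lambda$ using the estimated index. The index enters the proofs in two places.

First, before $\tau_\lambda$, the chosen experiment now satisfies $c_{a_t}(P_t)\le\alpha_{a_t}(P_t)/\lambda+e_t$. This adds at most $\omega$ to the bound of Proposition 4.

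Second, at $\tau=\tau_\lambda$, every experiment now satisfies $\alpha_a(P_\tau)\le\lambda(c_a(P_\tau)+e_\tau)$. In the application of Proposition 3, the competitor's expected price therefore grows by $e_\tau\sum_ax_a$.

- With costly experiments, $\sum_ax_a\le C_{P_\tau}/c_{\min}$, and
$$\mathbb E[e_\tau C_{P_\tau};\tau<\infty]\le\sum_t\mathbb E[e_tC_{P_t}]\le\omega\,C(\pi).$$
For $\omega=\min\{c_{\min},\varepsilon\}$, the constant $A$ at most doubles, and so does the bound of Theorem 2.
- In the bandit problem, $\sum_ax_a\le T$, so $A$ grows by at most $136(1+\rho)LT\omega$. The bound on $\Phi$ grows by at most $545(1+\rho)L^2T\omega$. Choosing $\omega$ to make this equal to $\varepsilon$ adds $\varepsilon T$ to the bound of Theorem 3.

In each case the number of draws, and hence the time per step, is polynomial in the stated parameters. ∎
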